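# Gaussian reduction of high-dimensional semimartingale regressions from discrete data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a periodic regression observed on a time grid during $n$ periods. The noise is a martingale with unknown law, bounded variance rate and $q$ bounded moments. We add a random correction to the truncated least squares estimator. The result is Gaussian in total variation, uniformly over all signals and noise laws, with $1+o(1)$ times the white noise variance. This holds for arbitrary bounded orthonormal regressors up to the dimension $n^{(q-2)/(q-1)-\delta}$, and the exponent is optimal. For bounded jumps the dimension may be $n^{1-\delta}$, whereas the central limit theorem fails beyond $\sqrt n$. Over a Sobolev ball of smoothness $k$, with observation frequency $p$, an efficient reduction to white noise exists if and only if $1/(2k)+1/(q-1)<1$ and $n/p^{2k}\to0$. The main tool is a Cornish–Fisher expansion of arbitrary order whose remainder grows only linearly with the dimension.

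## 1. Introduction

### 1.1. Problem and motivations

We consider the regression model
$$
dy_t=S(t)\,dt+d\xi_t,\qquad 0\le t\le n, \tag{1.1}
$$
observed at the times $t_i=i/p$, $0\le i\le np$. The signal $S$ is $1$-periodic and the law of the noise $\xi$ is unknown. In the big data setting $S=\sum_{j\le d}\beta_j\mathbf u_j$, with known regressors $\mathbf u_j$ and large $d$. In the nonparametric setting $S$ belongs to a Sobolev ball.

Konev and Pergamenshchikov [10] and Pchelintsev, Pergamenshchikov and Povzun [16] study the quadratic risk in (1.1), maximized over a family of noise laws. They show that this robust risk has the same minimax asymptotics as under Brownian noise. They assume that the Fourier coefficients of the noise have nearly equal variances and weakly correlated squares. The shrinkage method of [16] also requires conditionally Gaussian coefficients.

These results suggest a wider question. Is white noise the least favourable noise for *every* statistical problem, and can every Gaussian procedure be used without knowing the noise law? In Le Cam's terms, one asks for a single randomization of the data whose output is Gaussian for all signals and all noise laws.

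The known reductions need much more information about the noise. Brown and Low [1] and Reiß [18] treat independent Gaussian errors, and Dette and Kroll [5] dependent Gaussian errors. Grama and Nussbaum [9] treat independent errors with a known regular density. Cai and Zhou [2] allow i.i.d. errors with an unknown symmetric density, using local medians and Hölder smoothness above $3/4$. Mariucci [12] filters out jumps of finite activity from a Brownian noise at high frequency.

The central limit theorem does not answer the question in high dimension, because of the barrier $d\approx\sqrt n$ (see [8, 17]). For example, take compensated Poisson noise and the indicators of $d\le n$ equal intervals as regressors. If $x_j$ are the standardized least squares errors, then $d^{-1/2}\sum_j(x_j^3-3x_j)$ has bounded variance and mean $d/\sqrt n$. Adding independent Gaussian noise of comparable variance does not remove this effect.

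### 1.2. Main contributions

We answer the question for the family of all martingale noises with variance rate at most $\sigma^2$ and a bounded rate for the $q$-th moment of the jumps. No density, symmetry, stationarity, independence or Gaussian component is assumed.

First, we prove a probabilistic result (Theorem 3.2). Take a martingale in $\mathbb R^d$ with increments smaller than $d^{-\delta}$ and quadratic variation slightly below the identity matrix. It can be completed to a nearly standard Gaussian vector by a correction generated from its increments alone. The total variation error can be made smaller than any fixed power of $1/d$.

Second, we apply this to the big data model. Least squares can be made Gaussian, with asymptotically no loss relative to white noise, up to the dimension $n^{(q-2)/(q-1)-\delta}$. No estimator achieves this above the dimension $n^{(q-2)/(q-1)+\delta}$. Both statements hold for every bounded orthonormal system of regressors (Theorems 5.1 and 5.2).

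Third, over Sobolev balls we find a necessary and sufficient condition for an efficient reduction to white noise. When it fails, we determine, up to a factor $n^{o(1)}$, how many periods of white noise the data are worth (Theorem 5.3). For the Ornstein–Uhlenbeck noises of [16] we obtain contiguity to the Gaussian model (Theorem 5.4).

Several ingredients come from earlier work. The starting identity is McLeish's [13]. Reductions that approximate a signed kernel by a Markov kernel were developed, for known noise laws, by Lou, Bresler and Pananjady [11]. Prescribing cumulants by a polynomial of a Gaussian variable goes back to Cornish and Fisher [3]; see Davie [4] for fixed dimension. Our tensor estimate follows the factorization idea of Mingo and Speicher [14]. Imitating a mean by rare large values is a standard device in lower bounds [6]. The main new step is Proposition 3.1, where the order of the expansion is arbitrary but the dimension enters the remainder only once.

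### 1.3. Plan of the paper

Section 2 gives the conditions. Section 3 develops the Gaussian correction, and Section 4 defines the estimator. The statistical results are stated in Section 5 and proved in Section 6. The Appendix contains the tensor calculus.

## 2. Main conditions

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product of vectors and arrays, and $\|\cdot\|$ and $(\cdot,\cdot)$ for those of $L_2[0,1]$. The vectors $G,G',G'',\widetilde G$ are independent standard Gaussian vectors in $\mathbb R^d$, independent of the data. We put $\|P-P'\|_{TV}=\sup_B|P(B)-P'(B)|$ and $\chi_M(x)=\max(-M,\min(x,M))$.

Fix $\sigma>0$, $q\ge2$ and $K>0$. The bound $\sigma$ is known.

$\mathbf H_1)$ *The noise $\xi$ is a square integrable martingale with $\xi_0=0$. Its predictable quadratic variation and its jump compensator $\nu$ satisfy, for all $s<t$,*
$$
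\langle\xi\rangle_t-\langle\xi\rangle_s\le\sigma^2(t-s),\qquad \int_{(s,t]\times\mathbb R}|x|^q\,\nu(du,dx)\le K(t-s).
$$

Let $\mathcal Q$ be the family of all such laws. It contains Brownian motion with variance rate $\sigma^2$. Let $\mathcal Q^{ou}\supset\mathcal Q$ consist of the laws of the solutions of
$$
d\xi_t=a\xi_t\,dt+dL_t,\qquad \xi_0=0,
$$
where $L$ satisfies $\mathbf H_1)$ and $a\in[-a_{\max},0]$ is unknown. For fixed bounds on its parameters, the Ornstein–Uhlenbeck–Lévy family of [16] is included with $q=8$.

Under any law in $\mathcal Q^{ou}$, the observed increments are
$$
X_i=y_{t_i}-y_{t_{i-1}}=\mu_i+\alpha_i+z_i,
$$
where
$$
\mu_i=\int_{t_{i-1}}^{t_i}S(t)\,dt,\qquad \alpha_i=(e^{a/p}-1)\xi_{t_{i-1}},\qquad z_i=\int_{t_{i-1}}^{t_i}e^{a(t_i-s)}dL_s .
$$
For the laws in $\mathcal Q$ we have $\alpha_i=0$. With $\mathbf E_{i-1}$ denoting conditional expectation given the past,
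$$
\mathbf E_{i-1}z_i=0,\qquad \mathbf E_{i-1}z_i^2\le\sigma^2/p,\qquad \mathbf E_{i-1}|z_i|^q\le K_1/p, \tag{2.1}
$$
where $K_1=C_q(\sigma^q+K)$. The last bound follows from the martingale inequality $\mathbf E|N_t|^q\le C_q\mathbf E\big(\langle N\rangle_t^{q/2}+\sum_{s\le t}|\Delta N_s|^q\big)$; see [7].

The observations depend on the regressors only through their averages over the sampling intervals. After orthonormalizing these step functions, we may assume the following.

$\mathbf H_2)$ *The components of $\psi=(\psi_1,\dots,\psi_d)'$ are $1$-periodic, constant on each interval $(t_{i-1},t_i]$, and orthonormal in $L_2[0,1]$.*

For any $S\in L_2[0,1]$ we put
$$
\theta=\int_0^1S(t)\psi(t)\,dt,\qquad d_*=\max_t|\psi(t)|^2 .
$$
Since $\sum_{i\le p}\psi(t_i)\psi(t_i)'=pI$, we have $d\le d_*\le p$. If $|\psi_j|\le\phi_*$, as in [16], then $d_*\le\phi_*^2d$. Under Brownian noise the least squares estimator $n^{-1}\int_0^n\psi\,dy$ has the law $\mathcal N(\theta,\sigma^2I/n)$.

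## 3. Gaussian correction method

Let $v_1,\dots,v_N$ be bounded martingale differences in $\mathbb R^d$. McLeish's identity states that $\mathbf E\prod_j(1+\mathrm i\langle w,v_j\rangle)=1$. Hence $\sum_jv_j+\zeta$ would be exactly standard Gaussian if, given the $v_j$, the vector $\zeta$ had the Fourier transform
$$
e^{-|w|^2/2}\prod_j(1+\mathrm i\langle w,v_j\rangle)\,e^{-\mathrm i\langle w,v_j\rangle}.
$$
In general this is only the transform of a signed measure. We construct a random vector that imitates it.

A tensor of order $l$ is an element of $(\mathbb R^d)^{\otimes l}$. For $l\ge2$, every splitting of its $l$ indices into two nonempty groups turns it into a matrix. We denote by $\|A\|_*$ the largest operator norm of these matrices. For $l=1$ we put $\|A\|_*=|A|$.

Fix an integer $r\ge3$. For a family $T=(T_3,\dots,T_r)$, where $T_l$ has order $l$, let
$$
\|T\|_*=\max_l\|T_l\|_*,\qquad \mathcal L_Tf=\sum_{l=3}^r\langle T_l,\nabla^lf\rangle .
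$$
The constants $C_r$ depend only on $r$.

**Proposition 3.1.** *There is a polynomial map $(T,x)\mapsto F_T(x)\in\mathbb R^d$, with $F_0=0$, such that $Z_T=G+F_T(G)$ has the following properties for $\|T\|_*\le1$. First, $\mathbf EZ_T=0$ and $\mathbf E|Z_T|^2\le C_rd$. Second, for every family $U=(U_3,\dots,U_r)$ and every bounded smooth $f$ with bounded derivatives,*
$$
\Big|\frac{d}{dt}\mathbf Ef(Z_{T+tU})\Big|_{t=0}-\mathbf E\,\mathcal L_Uf(Z_T)\Big|\le C_r\,d\,\|T\|_*^r\,\|U\|_*\max_{0\le l\le r}\sup_x|\nabla^lf(x)| . \tag{3.1}
$$

The proof, which gives a recursion for $F_T$, is in Section 6.1.

Now fix $0<\eta<1/3$. Given $v_1,\dots,v_N$, put
$$
\Sigma=(1-2\eta)I-\sum_iv_iv_i',\qquad T_l=\frac{(-1)^{l-1}}{l\,\eta^{l/2}}\sum_iv_i^{\otimes l}.
$$
If $\Sigma\ge0$, define the correction
$$
\zeta=\sqrt\eta\,Z_T+\sqrt\eta\,G'+\Sigma^{1/2}G''. \tag{3.2}
$$
Otherwise put $\zeta=0$.

Suppose that $\Sigma\ge0$, $|v_i|\le\epsilon$ and $\kappa:=\epsilon\eta^{-3/2}\le1$. The matrix $V_s$ with columns $v_i^{\otimes s}$ satisfies
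$$
V_sV_s'=\sum_i(v_iv_i')^{\otimes s}\le\epsilon^{2s-2}\Big(\sum_iv_iv_i'\Big)\otimes I\le\epsilon^{2s-2}I .
$$
Every splitting of $\sum_iv_i^{\otimes l}$ is a matrix $V_sV_{l-s}'$, whose norm is at most $\epsilon^{l-2}$. Therefore
$$
\|T\|_*\le\kappa . \tag{3.3}
$$

**Theorem 3.2.** *Let $v_1,\dots,v_N$ be any adapted sequence in $\mathbb R^d$ with $|v_i|\le\epsilon$ and $\kappa=\epsilon\eta^{-3/2}\le1$. Put $\bar v_i=\mathbf E_{i-1}v_i$ and $W=\sum_i(v_i-\bar v_i)+\zeta$. Then*
$$
\|\mathrm{Law}(W)-\mathcal N(0,I)\|_{TV}\le C_rd^2\kappa^{r-1}+\frac1\eta\,\mathbf E\sum_i|\bar v_i|^2+\mathbf P\Big(\lambda_{\max}\Big(\sum_iv_iv_i'\Big)>1-3\eta\Big). \tag{3.4}
$$

**Proof.** Replace by zero all vectors after the first $j$ with $\lambda_{\max}(\sum_{i\le j}v_iv_i')>1-3\eta$. This changes $W$ only on the last event in (3.4), and it does not increase $|\bar v_i|$. Since $\epsilon^2\le\eta$, we may therefore assume that $\sum_iv_iv_i'\le(1-2\eta)I$. In particular $\sum_i|v_i|^2\le d$.

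Fix a Borel set $B$ and put $f(x)=\mathbf P(x+\sqrt\eta G'\in B)$. Parseval's identity for the Hermite expansion gives $\sum_l\eta^l|\nabla^lf|^2/l!\le1$. Hence
$$
|\nabla^lf|\le\sqrt{l!}\,\eta^{-l/2}. \tag{3.5}
$$
For a fixed list of vectors, with $\Sigma$ and $T$ built from that list, consider the convolution operator
$$
g\mapsto \mathbf E\,g\Big(\cdot+\sum_iv_i+\Sigma^{1/2}G''+\sqrt\eta Z_T\Big).
$$
Denote it by $\mathcal K_j$ for the list $(v_1,\dots,v_j)$. Denote it by $\mathcal K^\lambda$ for the list $(v_1,\dots,v_{j-1},\lambda v)$, where $v=v_j$ and $0\le\lambda\le1$. Write $\partial_v=\langle v,\nabla\rangle$. We claim that
$$
\sup_x\big|\mathcal K_jf(x)-(1+\partial_{v})\mathcal K_{j-1}f(x)\big|\le C_r\,d\,\kappa^{r-1}|v|^2. \tag{3.6}
$$

Differentiate $\mathcal K^\lambda g$ in $\lambda$. The shift contributes $\partial_v$, and the covariance $\Sigma$ contributes $-\lambda\partial_v^2$. The family $T$ moves in the direction $U_l=(-\lambda)^{l-1}\eta^{-l/2}v^{\otimes l}$, and $\|U\|_*\le\kappa|v|^2$. Put $Q_\lambda(s)=\sum_{l=1}^r(-\lambda)^{l-1}s^l$. Then (3.1) and (3.3) give
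$$
\Big|\frac d{d\lambda}\mathcal K^\lambda g-\mathcal K^\lambda Q_\lambda(\partial_v)g\Big|\le C_r\,d\,\kappa^{r+1}|v|^2\max_{l\le r}\eta^{l/2}\sup|\nabla^lg|. \tag{3.7}
$$

Let $P_\lambda=1+(1-\lambda)Q_\lambda$, so that $P_0(s)=1+s$ and $P_1=1$. The polynomials $Q_\lambda$ and $P_\lambda$ are the Taylor polynomials of order $r$ of $s/(1+\lambda s)$ and $(1+s)/(1+\lambda s)$. Hence $\partial_\lambda P_\lambda+Q_\lambda P_\lambda$ is divisible by $s^{r+1}$. Its degree is at most $2r$ and its coefficients are bounded by $C_r$.

Apply (3.7) to $g=P_\lambda(\partial_v)f$. By (3.5) and $|v|/\sqrt\eta\le\kappa\eta$,
$$
\Big|\frac d{d\lambda}\big(\mathcal K^\lambda P_\lambda(\partial_v)f\big)\Big|\le C_r\,d\,\kappa^{r+1}|v|^2+C_r(|v|/\sqrt\eta)^{r+1}\le C_r\,d\,\kappa^{r-1}|v|^2 .
$$
Integration over $\lambda$ proves (3.6).

Now let $A_j=\sum_{i\le j}\bar v_i$. We have
$$
\mathbf P(W\in B)=\mathbf E\,\mathcal K_Nf(-A_N),\qquad \mathbf P(G\in B)=\mathcal K_0f(0).
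$$
The point $A_j$ and the function $\phi=\mathcal K_{j-1}f$ are determined by the past at time $j-1$. Consequently
$$
\mathbf E_{j-1}(1+\partial_{v_j})\phi(-A_j)=\phi(-A_j)+\langle\bar v_j,\nabla\phi(-A_j)\rangle .
$$
By Taylor's formula and (3.5), this differs from $\phi(-A_{j-1})$ by at most $|\bar v_j|^2/\eta$. Summing these errors and the errors (3.6) over $j$ gives (3.4). ∎

To bound the last term of (3.4) we use the matrix Freedman inequality [19]. It concerns a martingale of symmetric $d\times d$ matrices whose increments have eigenvalues at most $R$. The probability that its largest eigenvalue reaches $t$, while its predictable quadratic variation has norm at most $s^2$, is at most $d\exp(-t^2/(2s^2+2Rt/3))$. Apply this to the increments $v_iv_i'-\mathbf E_{i-1}v_iv_i'$, with $R=s^2=\epsilon^2$ and $t=\eta$:
$$
\mathbf P\Big(\lambda_{\max}\Big(\sum_iv_iv_i'\Big)>1-3\eta,\ \ \sum_i\mathbf E_{i-1}v_iv_i'\le(1-4\eta)I\Big)\le d\,e^{-\eta^2/(3\epsilon^2)}. \tag{3.8}
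$$

One consequence is a comparison inequality with asymptotic constant one.

**Corollary 3.3.** *Let $\delta>0$. Let $v_i$ be martingale differences in $\mathbb R^d$ with $|v_i|\le d^{-\delta}$ and $\sum_i\mathbf E_{i-1}v_iv_i'\le I$. Then for every norm $\|\cdot\|_\circ$ on $\mathbb R^d$,*
$$
\mathbf E\Big\|\sum_iv_i\Big\|_\circ\le(1+C_\delta d^{-\delta/2})\,\mathbf E\|G\|_\circ .
$$

**Proof.** The Lipschitz constant $\ell$ of the norm is at most $\sqrt{\pi/2}\,\mathbf E\|G\|_\circ$. The left side is at most $\ell\sqrt d$, so we may assume that $d$ is large.

Apply (3.4) and (3.8) to $\sqrt{1-4\eta}\,v_i$, with $\eta=d^{-\delta/2}$ and $r$ large. Then $W$ can be coupled with a standard Gaussian vector so that they differ with probability at most $C_\delta d^{-1-\delta}$. Since $\mathbf E|W|^2\le C_\delta d$, the Cauchy–Schwarz inequality gives $\mathbf E\|W\|_\circ\le\mathbf E\|G\|_\circ+C_\delta\ell d^{-\delta/2}$. The correction is centred given the $v_i$, so Jensen's inequality completes the proof. ∎

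## 4. Corrected least squares estimator

We aim at the law $\mathcal N(\theta,\sigma^2I/m)$, which corresponds to $m$ periods of white noise. Fix $0<\delta<1$.

$\mathbf H_3)$ *The parameters satisfy*
$$
n^{-\delta/12}\le\eta\le1/10,\qquad 1\le m\le(1-8\eta)n,\qquad d_*\,m^{q/(q-1)}\le n^{2-\delta}.
$$

Put
$$
n_0=\lceil\eta n\rceil,\quad n_1=n-n_0,\quad \tau^2=\frac{\sigma^2}{(1+\eta)m},\quad M=\frac{n^{1-\delta/4}}{\sqrt{d_*m}},\quad r=\lceil40/\delta\rceil+1 .
$$
The first $n_0$ periods give the preliminary estimates
$$
\widehat\mu_i=\frac1{n_0}\sum_{j=0}^{n_0-1}X_{i+jp}\quad(1\le i\le p),\qquad \widehat\theta_0=\sum_{i=1}^p\psi(t_i)\widehat\mu_i .
$$
We extend $\widehat\mu_i$ with period $p$. From the remaining data we form
$$
v_i=\frac{\psi(t_i)\,\chi_M(X_i-\widehat\mu_i)}{n_1\tau},\qquad n_0p<i\le np .
$$
With $\zeta$ given by (3.2), the corrected estimator is
$$
\theta^*=\widehat\theta_0+\tau\Big(\sum_iv_i+\zeta+\sqrt\eta\,\widetilde G\Big). \tag{4.1}
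$$
The only characteristic of the noise that enters this construction is $\sigma$.

## 5. Main results

### 5.1. The big data model

**Theorem 5.1.** *Under $\mathbf H_2)$ and $\mathbf H_3)$,*
$$
\sup_{S\in L_2[0,1]}\ \sup_{Q\in\mathcal Q}\ \big\|\mathrm{Law}_{Q,S}(\theta^*)-\mathcal N(\theta,\sigma^2I/m)\big\|_{TV}\le Cn^{-\delta/5},
$$
*where $C$ depends only on $\sigma,q,K,\delta$.*

**Theorem 5.2.** *Fix $\delta>0$ and $\phi_*\ge1$. Consider any sequence of systems satisfying $\mathbf H_2)$ with $d_*\le\phi_*^2d$ and $p\le n^{1/\delta}$. If $n^\delta\le m\le n$ and $d\,m^{q/(q-1)}\ge n^{2+\delta}$, then*
$$
\lim_{n\to\infty}\ \inf_{\widetilde\theta}\ \sup_{S\in\mathrm{span}\,\psi}\ \sup_{Q\in\mathcal Q}\ \big\|\mathrm{Law}_{Q,S}(\widetilde\theta)-\mathcal N(\theta,\sigma^2I/m)\big\|_{TV}=1 .
$$
*The infimum is over all randomized estimators.*

**Remark 5.1.** Take $\eta=n^{-\delta/12}$ and $m=(1-8\eta)n\sim n$. The two theorems show that the critical dimension is $n^{(q-2)/(q-1)}$, up to a factor $n^{o(1)}$. For $q=8$, the moment assumption of [16], it is $n^{6/7}$. If the jumps are bounded, $q$ is arbitrary and every dimension $n^{1-c}$ with $c>0$ is allowed.

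### 5.2. Reduction to white noise

Let $S_j=(S,\mathrm{Tr}_j)$ be the coefficients in the trigonometric basis, where $\mathrm{Tr}_j$ has frequency $\lfloor j/2\rfloor$. For real $k>0$ and $\rho>0$, put
$$
W_{k,\rho}=\Big\{S:\ \sum_{j\ge1}\big(1+(2\pi\lfloor j/2\rfloor)^{2k}\big)S_j^2\le\rho\Big\}.
$$
Let $\mathbf G_{S,m}=\bigotimes_{j\ge1}\mathcal N(S_j,\sigma^2/m)$ be the white noise model with $m$ periods. Define the robust deficiency
$$
\Delta_n(m)=\inf_Y\ \sup_{S\in W_{k,\rho}}\ \sup_{Q\in\mathcal Q}\ \|\mathrm{Law}_{Q,S}(Y)-\mathbf G_{S,m}\|_{TV},
$$
where $Y$ ranges over all randomized functions of the observations. Put
$$
\gamma=2\Big(1+\frac1{2k}+\frac1{q-1}\Big)^{-1}.
$$

**Theorem 5.3.** *Let $p=p_n$ be arbitrary and let $m=m_n\to\infty$.*

1. *If $\limsup m/n<1$, $m=o(p^{2k})$ and $m=O(n^{\gamma-c})$ for some $c>0$, then $\Delta_n(m)\to0$.*
2. *If $\Delta_n(m)\to0$, then $\limsup m/n\le1$, $m=o(p^{2k})$ and $m=o(n^\gamma)$.*

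*In particular, $\Delta_n(m)\to0$ for some sequence $m\sim n$ if and only if*
$$
\frac1{2k}+\frac1{q-1}<1\qquad\text{and}\qquad \frac n{p^{2k}}\to0 . \tag{5.1}
$$

**Remark 5.2.** Consider any decision problem on a subset of $W_{k,\rho}$, with loss in $[0,1]$. Let $\mathcal R_m$ be its minimax risk in the model $\mathbf G_{S,m}$, and $\mathcal R_n^*$ its robust minimax risk over $\mathcal Q$. Since $\mathcal Q$ contains Brownian noise,
$$
\mathcal R_n\le\mathcal R_n^*\le\mathcal R_m+\Delta_n(m).
$$
Under (5.1), white noise is therefore least favourable for all these problems, up to $o(n)$ periods. Gaussian tests, confidence sets and adaptive estimators all transfer through one randomization.

**Remark 5.3.** In general the data are worth $\min(n,p^{2k},n^\gamma)$ periods of white noise, up to a factor $n^{o(1)}$. For $k=1$ the moment condition in (5.1) is $q>3$. With second moments alone, $\gamma=4k/(4k+1)$, so a polynomial loss is unavoidable.

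### 5.3. Ornstein–Uhlenbeck noise and asymptotic efficiency

For the larger family $\mathcal Q^{ou}$ we prove a one-sided bound, which is weaker than closeness in total variation.

**Theorem 5.4.** *Assume $\mathbf H_2)$, $\mathbf H_3)$ and $p\ge d_*n^\delta$. For all $S\in L_2[0,1]$, $Q\in\mathcal Q^{ou}$, $t>0$ and measurable $g:\mathbb R^d\to[0,1]$,*
$$
\mathbf E_{Q,S}\,g(\theta^*)\le\frac C{t^2}+e^{t^2/(2\eta)}\Big(\sqrt{\mathbf E\,g(\theta+\sigma m^{-1/2}G)}+Cn^{-\delta/6}\Big),
$$
*where $C$ depends only on $\sigma,q,K,\delta,a_{\max}$.*

For fixed $\eta$ this implies that the law of $\theta^*$ is contiguous to the Gaussian law. The bound is enough to transfer exact constants in probability. As an example, let
$$
l_k(\rho)=((2k+1)\rho)^{1/(2k+1)}\big(k/(\pi(k+1))\big)^{2k/(2k+1)}
$$
be the Pinsker constant.

**Corollary 5.5.** *Let $0<b<(q-2)/(q-1)$ and $p\ge n^{b'}$ for some $b'>b$. There is one randomized estimator $S^*$ such that, for all $k$ with $(2k+1)b>1$, all $\rho>0$ and all $c>1$,*
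$$
\sup_{S\in W_{k,\rho}}\ \sup_{Q\in\mathcal Q^{ou}}\mathbf P_{Q,S}\Big((n/\sigma^2)^{2k/(2k+1)}\|S^*-S\|^2>c\,l_k(\rho)\Big)\to0 .
$$

## 6. Proofs

### 6.1. Proof of Proposition 3.1

We use the notation of the Appendix. All degrees below are bounded in terms of $r$, so the constants of Lemmas A.2 and A.3 depend only on $r$. Inside expectations, fields are evaluated at $G$.

*Integration by parts.* Let $F$ be a vector field, $J=(\partial_bF_a)_{a,b}$ its Jacobian matrix, and $Z=G+F(G)$. For a field $X$ of order $l\ge1$, put
$$
\mathcal DX=\nabla^*\Big(\sum_{i=0}^r(-J)^iX\Big).
$$
The chain rule and Gaussian integration by parts give, for any field $Y$ of order $l$,
$$
\mathbf E\langle\nabla^*Y,\nabla^{l-1}f(Z)\rangle=\mathbf E\langle(I+J)Y,\nabla^lf(Z)\rangle .
$$
Since $(I+J)\sum_{i\le r}(-J)^i=I-(-J)^{r+1}$, we obtain
$$
\mathbf E\langle X,\nabla^lf(Z)\rangle=\mathbf E\langle\mathcal DX,\nabla^{l-1}f(Z)\rangle+\mathbf E\langle(-J)^{r+1}X,\nabla^lf(Z)\rangle . \tag{6.1}
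$$
This holds for every smooth $f$ whose derivatives have polynomial growth. Moreover, Lemma A.2 shows that
$$
\mathbf N(F)\le C_r\ \text{ and }\ l\ge2\quad\Longrightarrow\quad \mathbf N(\mathcal DX)\le C_r'\,\mathbf N(X). \tag{6.2}
$$

*Construction.* We take $F_T=F^{(1)}+\dots+F^{(r)}$, where $F^{(j)}$ is homogeneous of degree $j$ in $T$ and is defined by
$$
jF^{(j)}=\text{the component of degree $j$ in $T$ of }\ \sum_{l=3}^r\mathcal D^{\,l-1}T_l . \tag{6.3}
$$
Here $\mathcal D$ is built from $F_T$. The component on the right involves only $F^{(1)},\dots,F^{(j-1)}$, so (6.3) is a recursion.

In (6.3), $\mathcal D$ is applied only to fields of order at least two. Thus (6.2), Lemma A.3 and induction give $\mathbf N(F^{(j)})\le C_r\|T\|_*^j$. Let $\dot F$ be the derivative of $F_T$ in the direction $U$. For $\|T\|_*\le1$ we get
$$
\mathbf N(F_T)\le C_r\|T\|_*,\qquad \mathbf N(\dot F)\le C_r\|U\|_*,\qquad \mathbf N(J^i)\le C_r\|T\|_*^i\quad(1\le i\le r+1). \tag{6.4}
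$$
Each $F^{(j)}$ lies in the range of $\nabla^*$, so $\mathbf EZ_T=0$. Lemma A.2(iii) gives $\mathbf E|Z_T|^2\le C_rd$.

*Polynomial test functions.* For a polynomial $f$, put $w_f(t)=\mathbf Ef(Z_{tT})$. Then
$$
t\,w_f'(t)=\mathbf E\Big\langle\sum_jjt^jF^{(j)},\nabla f(Z_{tT})\Big\rangle .
$$
Use (6.3) at the point $tT$, and apply (6.1) $l-1$ times to the term with $T_l$. This yields
$$
t\,w_f'(t)=t\,w_{\mathcal L_Tf}(t)+O(t^{r+1}).
$$
By induction, $w_f^{(j)}(0)=\mathbf E\mathcal L_T^jf(G)$ for $j\le r$. Hence, as polynomials in $T$,
$$
\mathbf Ef(Z_T)=\sum_{j=0}^r\frac{\mathbf E\,\mathcal L_T^jf(G)}{j!}+(\text{terms of degree}>r).
$$
Let $\mathcal E_f(T)$ be the difference inside the absolute value in (3.1). The operators $\mathcal L_T$ and $\mathcal L_U$ commute. Differentiating the last identity in the direction $U$ therefore shows that
$$
\text{for polynomial $f$, the polynomial $\mathcal E_f(T)$ has no terms of degree below $r$.} \tag{6.5}
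$$

*General test functions.* For any $f$ allowed in (6.1),
$$
\mathcal E_f(T)=\mathbf E\langle\dot F,\nabla f(Z_T)\rangle-\sum_{s=3}^r\mathbf E\langle U_s,\nabla^sf(Z_T)\rangle .
$$
Repeated use of (6.1) gives the exact identity
$$
\mathcal E_f(T)=\mathbf E\,Vf(Z_T)+\sum_{l=1}^r\mathbf E\langle(-J)^{r+1}Y_l,\nabla^lf(Z_T)\rangle, \tag{6.6}
$$
where
$$
Y_l=\mathbf 1_{\{l=1\}}\dot F-\sum_{s=\max(l,3)}^r\mathcal D^{\,s-l}U_s,\qquad V=\mathcal DY_1 .
$$
By (6.2) and (6.4), $\mathbf N(Y_l)\le C_r\|U\|_*$. The Cauchy–Schwarz inequality and Lemma A.2(iii) then give
$$
\mathbf E|J^{r+1}Y_l|\le C_r\,d\,\|T\|_*^{r+1}\|U\|_* . \tag{6.7}
$$
By Lemma A.2(iii) and (iv), for $\|T\|_*\le1$,
$$
(\mathbf EV^2)^{1/2}\le C_r\Big(1+\sum_{i=1}^r(\mathbf E|J^i|^4)^{1/4}\Big)(\mathbf E|Y_1|^4)^{1/4}\le C_r\,d\,\|U\|_* . \tag{6.8}
$$

The scalar $V$ is a polynomial in $(T,x)$ that does not depend on $f$. Suppose that its lowest nonzero homogeneous component in $T$, say $V^{(j)}$, has degree $j<r$. Comparing the terms of degree $j$ in (6.6) and using (6.5), we get $\mathbf EV^{(j)}f(G)=0$ for all $T$ and all polynomials $f$. This forces $V^{(j)}=0$, a contradiction.

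Thus $V$ has only components of degree at least $r$, and Lemma A.3 improves (6.8) to
$$
(\mathbf EV^2)^{1/2}\le C_r\,d\,\|T\|_*^r\|U\|_* .
$$
Inserting this bound and (6.7) in (6.6) proves (3.1). ∎

### 6.2. Proofs of Theorems 5.1 and 5.4

We may assume that $n$ is large. Unless indicated otherwise, sums run over $n_0p<i\le np$. We have $|v_i|\le\epsilon:=\sqrt{d_*}M/(n_1\tau)$ and $n_1\ge(1-2\eta)n$. Condition $\mathbf H_3)$ implies
$$
\epsilon\le Cn^{-\delta/4},\quad \kappa\le Cn^{-\delta/8},\quad d\le n^2,\quad M^2\ge m^{1/(q-1)}n^{\delta/2},\quad \frac{\sigma^2}{n_1\tau^2}\le1-5\eta . \tag{6.9}
$$

*The predictable part.* Write $X_i-\widehat\mu_i=e_i+z_i$, where $e_i=\mu_i-\widehat\mu_i+\alpha_i$ is predictable. Put $\mathcal S=\sum_ie_i^2$.

For $Q\in\mathcal Q$, (2.1) gives $\mathbf Ee_i^2\le\sigma^2/(pn_0)$, so $\mathbf E\mathcal S\le\sigma^2/\eta$. For $Q\in\mathcal Q^{ou}$ with $a<0$, we have $\mathbf E\xi_t^2\le\sigma^2/(2|a|)$. Hence $\mathbf E\alpha_i^2\le C/p^2$ and $\mathbf E\mathcal S\le C(1/\eta+n/p)$. The assumption $p\ge d_*n^\delta$ gives $n/(pM^2)\le n^{-\delta/2}$. In both theorems, therefore,
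$$
\mathbf E\mathcal S/M^2\le Cn^{-\delta/3}. \tag{6.10}
$$
Let $\Omega_0=\{\mathcal S\le M^2/4\}$. Then $\mathbf P(\Omega_0^c)\le Cn^{-\delta/3}$, and on $\Omega_0$ all $|e_i|\le M/2$.

*The truncation bias.* Put $b_i=\mathbf E_{i-1}\chi_M(e_i+z_i)-e_i$ and $b_*=K_1(M/2)^{1-q}/p$. By (2.1), $\mathbf E_{i-1}(|z_i|-M/2)_+\le b_*$. Hence $|b_i|\le b_*$ whenever $|e_i|\le M/2$. Since $\chi_M$ is $1$-Lipschitz, we also have $|e_i+b_i|\le|e_i|+b_*$ in all cases. By (6.9),
$$
(pb_*/\tau)^2\le CmM^{2-2q}\le Cn^{-\delta/2}. \tag{6.11}
$$

*Application of Theorem 3.2.* The choice of $r$ makes the first term of (3.4) at most $C/n$. Using $d_*\le p$, $\epsilon^2\le\eta$, (6.10) and (6.11), we get
$$
\frac1\eta\mathbf E\sum_i|\bar v_i|^2\le\frac{2\epsilon^2\,\mathbf E\mathcal S}{\eta M^2}+\frac{2d_*np\,b_*^2}{\eta n_1^2\tau^2}\le Cn^{-\delta/3}.
$$
Further, $\mathbf E_{i-1}\chi_M(e_i+z_i)^2\le\sigma^2/p+e_i^2$ and $\sum_i\psi(t_i)\psi(t_i)'=n_1pI$. So on $\Omega_0$,
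$$
\sum_i\mathbf E_{i-1}v_iv_i'\le\Big(\frac{\sigma^2}{n_1\tau^2}+\frac{\epsilon^2\mathcal S}{M^2}\Big)I\le(1-4\eta)I .
$$
Now (3.4) and (3.8) yield
$$
\|\mathrm{Law}(W)-\mathcal N(0,I)\|_{TV}\le Cn^{-\delta/3}. \tag{6.12}
$$

By (4.1),
$$
\theta^*-\theta=\tau\big(W+\sqrt\eta\,\widetilde G+R+R'\big),\qquad R=\sum_i\frac{\psi(t_i)b_i}{n_1\tau},\qquad R'=\sum_i\frac{\psi(t_i)\alpha_i}{n_1\tau}.
$$
On $\Omega_0$, Bessel's inequality and (6.11) give $|R|\le pb_*/\tau\le Cn^{-\delta/4}$.

*Martingale noise.* Here $R'=0$. The vector $\widetilde G$ is independent of $(W,R)$. Conditioning on this pair shows that deleting $R$ changes the law by at most
$$
\mathbf P(\Omega_0^c)+Cn^{-\delta/4}/\sqrt\eta\le Cn^{-\delta/5}.
$$
Since $(1+\eta)\tau^2=\sigma^2/m$, (6.12) proves Theorem 5.1.

*Ornstein–Uhlenbeck noise.* Let $a<0$. A sum of values of $\xi$ at times spaced by one is an integral with respect to $L$. Its integrand is at most $1/(1-e^a)\le(1+|a|)/|a|$. So for each $i\le p$,
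$$
\mathbf E\Big(\sum_{j=n_0}^{n-1}\alpha_{i+jp}\Big)^2\le(1+a_{\max})^2\sigma^2n/p^2 .
$$
Bessel's inequality over one period gives $\mathbf E|R'|^2\le Cn/(n_1\tau)^2\le C$. Hence
$$
\mathbf P(|R+R'|>t)\le C/t^2+Cn^{-\delta/3}.
$$
The likelihood ratio of $\mathcal N(x,\eta I)$ to $\mathcal N(0,\eta I)$ has second moment $e^{|x|^2/\eta}$. Condition on $(W,R,R')$ and apply the Cauchy–Schwarz and Jensen inequalities:
$$
\mathbf Eg(\theta^*)\le\mathbf P(|R+R'|>t)+e^{t^2/(2\eta)}\Big(\mathbf Eg\big(\theta+\tau(W+\sqrt\eta\widetilde G)\big)\Big)^{1/2}.
$$
Together with (6.12), this proves Theorem 5.4. ∎

### 6.3. Proof of Theorem 5.2

Fix $A>0$ and let $\omega\sim\mathcal N(0,I_d)$. Put
$$
h=\frac{A\sigma}{\sqrt{md}},\quad S_\omega=h\langle\omega,\psi\rangle,\quad \lambda=\phi_*\sqrt{2\ln(2np)},\quad H=2h\lambda\sqrt d,\quad M=c_0H^{-1/(q-1)},
$$
where $c_0=\min(\sigma^2,K^{1/(q-1)})$. A union bound gives
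$$
\mathbf P\big(\max_t|\langle\omega,\psi(t)\rangle|>\lambda\sqrt d\big)\le1/n . \tag{6.13}
$$
Outside this event $|S_\omega|\le H/2$. Since $H\to0$, for large $n$ we have $HM\le\sigma^2$ and $HM^{q-1}\le K$.

*A jump model.* Let $y$ be piecewise constant, with jumps at the points $s_j$ of a Poisson process of rate $H/M$ independent of $\omega$. The jump at $s_j$ is $\varepsilon_jM$. Given $\omega$ and the points, the signs $\varepsilon_j$ are independent with means $\chi_{1/2}(S_\omega(s_j)/H)$. If $|S_\omega|\le H/2$, then $\xi_t=y_t-\int_0^tS_\omega$ satisfies $\mathbf H_1)$.

Let $\widetilde\theta$ be any randomized estimator. Put $e=\widetilde\theta/|\widetilde\theta|$, choosing a fixed unit vector if $\widetilde\theta=0$, and let
$$
B=\{\max_t|\langle e,\psi(t)\rangle|\le2\lambda\}.
$$
Given the path and the randomization, the density of $\omega$ with respect to $\mathcal N(0,I)$ is proportional to
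$$
\Lambda(\omega)=\prod_j\big(1+\varepsilon_j\chi_{1/2}(S_\omega(s_j)/H)\big).
$$
On $B$, the quantity $|\langle e,\nabla\ln\Lambda\rangle|$ is at most $4\lambda h/H$ times the number of jumps.

Let $\Phi$ be the standard normal distribution function. Stein's equation
$$
f'(x)-xf(x)=\mathbf 1_{\{x>A/2\}}-\Phi(-A/2)
$$
has a Lipschitz solution with $|f|\le1$; see [15, Chapter 3]. Integration by parts in the direction $e$ shows that its left side at $x=\langle\omega,e\rangle$ has the same conditional mean as $-f(\langle\omega,e\rangle)\langle e,\nabla\ln\Lambda\rangle$. The expected number of jumps is $nH/M$. Therefore
$$
\mathbf P\big(B,\ \langle\omega,e\rangle>A/2\big)\le\Phi(-A/2)+4\lambda nh/M . \tag{6.14}
$$
The last term tends to zero, because its square is at most $C_A\lambda^4n^2/(d\,m^{q/(q-1)})\le C_A\lambda^4n^{-\delta}$.

*The Gaussian model.* Suppose instead that $\widetilde\theta=h\omega+\sigma m^{-1/2}G$. The assumptions imply $d\ge n^\delta\to\infty$. The vector $\widetilde\theta$ is centred, isotropic and Gaussian, so (6.13) and the law of large numbers give $\mathbf P(B)\to1$. Moreover,
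$$
\langle\omega,e\rangle=\frac{A|\omega|^2/\sqrt d+\langle\omega,G\rangle}{|A\omega/\sqrt d+G|}\ \Longrightarrow\ \mathcal N(A,1).
$$
Thus the probability on the left of (6.14) tends to $\Phi(A/2)$ in this model.

The two joint laws of $(\omega,\widetilde\theta)$ differ by at most $1/n$ plus the supremum in the theorem. The lower limit in the theorem is therefore at least $\Phi(A/2)-\Phi(-A/2)$. Let $A\to\infty$. ∎

### 6.4. Proof of Theorem 5.3

*Sufficiency.* Choose an odd $d$ with
$$
d/m^{1/(2k)}\to\infty,\qquad d/p\to0,\qquad d\le m^{1/(2k)}\ln n .
$$
For $j\le d$, let $\psi_j$ take on each sampling interval the value of $\mathrm{Tr}_j$ at its midpoint. These functions satisfy $\mathbf H_2)$ with $d_*=d$.

The average of $\mathrm{Tr}_j$ over a sampling interval is $s_j\psi_j$. Here $s_1=1$, and $s_j=\sin(x_j)/x_j$ with $x_j=\pi\lfloor j/2\rfloor/p$ for $j\ge2$. We have $1\ge s_j\ge s_d\to1$. With $S^\perp=\sum_{j>d}S_j\mathrm{Tr}_j$,
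$$
\theta_j=s_jS_j+(S^\perp,\psi_j),\qquad \sum_{j\le d}(S^\perp,\psi_j)^2\le\|S^\perp\|^2\le\rho(\pi d)^{-2k}. \tag{6.15}
$$

Put $m'=m/s_d^2$. Then $d\,(m')^{q/(q-1)}\le Cm^{2/\gamma}\ln n$. So $\mathbf H_3)$ holds for $m'$, with small fixed $\eta$ and $\delta$ and all large $n$. Construct $\theta^*$ with $m'$ in place of $m$.

For $j\le d$, let $Y_j$ be $\theta_j^*/s_j$ plus an independent centred Gaussian variable of variance $\sigma^2/m-\sigma^2/(m's_j^2)\ge0$. For $j>d$, let the $Y_j$ be independent $\mathcal N(0,\sigma^2/m)$.

If $\theta^*$ were exactly $\mathcal N(\theta,\sigma^2I/m')$, then by (6.15) the law of $Y$ would be $\mathbf G_{S,m}$ shifted by a vector of norm $O(d^{-k})$. Theorem 5.1 therefore gives
$$
\Delta_n(m)\le Cn^{-\delta/5}+C\sqrt m\,d^{-k}\to0 .
$$

*Necessity.* We show that the failure of any of the three conditions keeps $\Delta_n(m)$ away from zero along a subsequence.

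Take Brownian noise and the constant signals $\pm\sigma n^{-1/2}$. The two laws of the data are at distance $2\Phi(1)-1$, while the target laws are at distance $2\Phi(\sqrt{m/n})-1$. Randomization does not increase distances, so $\limsup m/n\le1$ is necessary.

Suppose next that $m\ge cp^{2k}$. For small fixed $A$, the signals $\pm Am^{-1/2}\sin(2\pi pt)$ belong to $W_{k,\rho}$. They produce the same observations, while their target laws are at a fixed positive distance.

Finally, suppose that $m\ge cn^\gamma$. Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$, and fix $0<A\le1$. Put
$$
h=A\sigma m^{-1/2},\qquad D=\lfloor c_1h^{-1/k}\rfloor,\qquad S_\omega(t)=h\sum_{j=1}^D\omega_j\varphi(Dt-j+1),\quad 0\le t\le1,
$$
where the $\omega_j$ are independent uniform signs. For integer $l\ge0$ we have $\|S_\omega^{(l)}\|=hD^l\|\varphi^{(l)}\|$. By Hölder's inequality for the Fourier coefficients, $S_\omega\in W_{k,\rho}$ for large $n$, provided $c_1=c_1(k,\rho,\varphi)$ is small.

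Let $M=c_0h^{-1/(q-1)}$, with $c_0$ as in Section 6.3. Let $y$ be piecewise constant and jump by $M\,\mathrm{sign}\,S_\omega(t)$ at rate $|S_\omega(t)|/M$. Then $y_t-\int_0^tS_\omega$ satisfies $\mathbf H_1)$.

The jump rate does not depend on $\omega$. The path reveals $\omega_j$ if a jump falls in the $j$-th interval modulo one, and the other signs remain independent and uniform. For any signs $\widehat\omega_j$ generated from the data, consider
$$
\Theta=D^{-1/2}\sum_j\widehat\omega_j\omega_j .
$$
The sum over the unrevealed indices is conditionally symmetric. The expected number of revealed indices is at most $nh/M$. Since $\chi_1$ is odd and $1$-Lipschitz,
$$
\mathbf E\chi_1(\Theta)\le\frac{nh}{M\sqrt D}\le Cnh^{2/\gamma}\le C'A^{2/\gamma},
$$
where $C'$ does not depend on $A$.

In the white noise model, let $\widehat\omega_j$ be the sign of the observed coefficient of the $j$-th bump. The products $\widehat\omega_j\omega_j$ are independent signs with mean $2\Phi(A\|\varphi\|/\sqrt D)-1$. Hence $\Theta\Rightarrow\mathcal N(A\|\varphi\|\sqrt{2/\pi},1)$, and $\lim\mathbf E\chi_1(\Theta)\ge c_2A$ with $c_2>0$ independent of $A$. Along the subsequence,
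$$
2\liminf\Delta_n(m)\ge c_2A-C'A^{2/\gamma}.
$$
The right side is positive for small $A$, because $2/\gamma>1$.

*The criterion (5.1).* Its first condition means $\gamma>1$. Necessity follows from part 2. For sufficiency, apply part 1 with $m=cn$ for every fixed $c<1$, and let $c$ increase to one slowly enough. ∎

### 6.5. Proof of Corollary 5.5

Take an odd $d\sim n^b$, $\eta=(\ln n)^{-1/2}$ and $m'=(1-8\eta)n$. For small $\delta$, the conditions of Theorem 5.4 hold with $m'$. Build $Y$ as in Section 6.4, with $m=m's_d^2\sim n$.

Let $S^*$ be the blockwise Stein estimator with weakly geometric blocks, applied to $Y$. In the model $\mathbf G_{S,m}$ its maximal quadratic risk over $W_{k,\rho}$ is at most $(1+o(1))\,l_k(\rho)(\sigma^2/m)^{2k/(2k+1)}$, for all $k$ and $\rho$ [20, Section 3.7]. On each block it is the identity, zero, or a map $x\mapsto(1-s/|x|^2)_+x$ with $s>0$. It is therefore $2$-Lipschitz.

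Suppose first that $\theta^*$ is exactly Gaussian. The shift in $Y$ has norm $O(d^{-k})=o(n^{-k/(2k+1)})$. Gaussian concentration then bounds the probability in the corollary by $\exp(-c'n^{1/(2k+1)})$, uniformly in $S$.

Now apply Theorem 5.4, with $g$ the conditional probability of this event given $\theta^*$. Take $t=(\ln n)^{1/8}$, so that $e^{t^2/(2\eta)}=n^{o(1)}$. The resulting bound tends to zero. ∎

## A. Appendix

### A.1. A property of the tensor norm

The norm $\|\cdot\|_*$ is invariant under permutations of the indices. Splitting one index from the others shows that $|A|\le\sqrt d\,\|A\|_*$.

**Lemma A.1.** *Let the tensor $E$ be obtained by contracting $c\ge1$ indices of $A$ with $c$ indices of $B$. If both $A$ and $B$ keep at least one free index, then $\|E\|_*\le\|A\|_*\|B\|_*$.*

**Proof.** Split the free indices into nonempty groups of rows and columns. After exchanging the groups if necessary, $A$ has a free row index and $B$ has a free column index.

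Regard $B$ as a linear map from its column indices to the contracted indices and its row indices. Regard $A$ as a linear map from its column indices and the contracted indices to its row indices. In both maps the input and output groups are nonempty, so their norms are at most $\|B\|_*$ and $\|A\|_*$. The matrix of $E$ is the product $(A\otimes I)(I\otimes B)$. ∎

### A.2. Polynomial tensor fields

A *field of order $l$* is a polynomial map $X:\mathbb R^d\to(\mathbb R^d)^{\otimes l}$. For $l\ge1$ put
$$
\mathbf N(X)=\sum_{s\ge0}\|\mathbf E\nabla^sX(G)\|_*,\qquad (\nabla^*X)_{\cdots}=\sum_{b=1}^d\big(x_bX_{\cdots b}-\partial_bX_{\cdots b}\big).
$$
The operator $\nabla^*$ is the Gaussian adjoint of $\nabla$, and $\mathbf E\nabla^*X=0$. For a matrix field $Y$, the field $YX$ is obtained by applying $Y$ to the last index of $X$.

We use two standard facts about scalar polynomials of $G$ [15, Chapters 1 and 2]. The first is Parseval's identity
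$$
\mathbf E\,fg=\sum_{c\ge0}\frac1{c!}\langle\mathbf E\nabla^cf,\mathbf E\nabla^cg\rangle . \tag{A.1}
$$
The second is the hypercontractive bound $(\mathbf Ef^4)^{1/4}\le3^{\deg f/2}(\mathbf Ef^2)^{1/2}$.

**Lemma A.2.** *The following bounds hold with constants depending only on the degrees of the fields.*

(i) *$\mathbf N(\nabla X)\le\mathbf N(X)$. If $X$ has order at least two, then $\mathbf N(\nabla^*X)\le C\,\mathbf N(X)$.*

(ii) *If $X$ has order at least two and $Y$ is a matrix field, then $\mathbf N(YX)\le C\,\mathbf N(Y)\mathbf N(X)$. The same holds when $Y$ acts on any other index.*

(iii) *$(\mathbf E|X|^4)^{1/4}\le C\sqrt d\,\mathbf N(X)$.*

(iv) *If $X$ has order one, then $\mathbf E(\nabla^*X)^2\le C\,\mathbf E|X|^2$.*

**Proof.** (i) The first bound is immediate. For the second, iterate the identity $\partial_c\nabla^*X=X_{\cdots c}+\nabla^*\partial_cX$. It shows that $\mathbf E\nabla^s\nabla^*X$ is a sum of $s$ copies of $\mathbf E\nabla^{s-1}X$ with permuted indices.

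(ii) By the Leibniz rule and (A.1), $\mathbf E\nabla^s(YX)$ is a linear combination of a bounded number of contractions of $\mathbf E\nabla^{s_1+c}Y$ with $\mathbf E\nabla^{s_2+c}X$, where $s_1+s_2=s$. Each contraction runs over $c+1$ indices. Both factors keep a free index, because both fields have order at least two. Lemma A.1 applies to each term.

(iii) By (A.1), $\mathbf E|X|^2=\sum_s|\mathbf E\nabla^sX|^2/s!\le d\,\mathbf N(X)^2$. Minkowski's inequality and hypercontractivity for the entries give $(\mathbf E|X|^4)^{1/2}\le C\,\mathbf E|X|^2$.

(iv) Integration by parts gives $\mathbf E(\nabla^*X)^2\le\mathbf E|X|^2+\mathbf E|\nabla X|^2$. By (A.1), the last term is at most $\deg X\cdot\mathbf E|X|^2$. ∎

**Lemma A.3.** *Let $P(T)$ be a polynomial with values in a normed space, of norm at most $B$ for $\|T\|_*\le1$. Then its homogeneous component of degree $j$ has norm at most $CB\|T\|_*^j$. For $\|T\|_*\le1$, its derivative in a direction $U$ has norm at most $CB\|U\|_*$. The constant depends only on the degree of $P$.*

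**Proof.** For $\|T\|_*=1$, Lagrange interpolation expresses the coefficients of $t\mapsto P(tT)$ through its values at fixed points of $[0,1]$. This proves the first claim. It follows that $P$ is bounded by $CB$ on the ball of radius two. The same interpolation for $t\mapsto P(T+tU)$, with $\|U\|_*=1$, proves the second claim. ∎

## References

[1] L. D. Brown, M. G. Low, Asymptotic equivalence of nonparametric regression and white noise, *Ann. Statist.* 24 (1996).

[2] T. T. Cai, H. H. Zhou, Asymptotic equivalence and adaptive estimation for robust nonparametric regression, *Ann. Statist.* 37 (2009).

[3] E. A. Cornish, R. A. Fisher, Moments and cumulants in the specification of distributions, *Rev. Inst. Int. Statist.* 5 (1938).

[4] A. M. Davie, Polynomial perturbations of normal distributions, preprint, University of Edinburgh.

[5] H. Dette, M. Kroll, Asymptotic equivalence for nonparametric regression with dependent errors: Gauss–Markov processes, arXiv:2104.09485.

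[6] L. Devroye, M. Lerasle, G. Lugosi, R. I. Oliveira, Sub-Gaussian mean estimators, *Ann. Statist.* 44 (2016).

[7] K. Dzhaparidze, E. Valkeila, On the Hellinger type distances for filtered experiments, *Probab. Theory Related Fields* 85 (1990).

[8] R. Eldan, D. Mikulincer, A. Zhai, The CLT in high dimensions: quantitative bounds via martingale embedding, *Ann. Probab.* 48 (2020).

[9] I. Grama, M. Nussbaum, Asymptotic equivalence for nonparametric regression, *Math. Methods Statist.* 11 (2002).

[10] V. Konev, S. Pergamenshchikov, Robust model selection for a semimartingale continuous time regression from discrete data, *Stochastic Process. Appl.* 125 (2015).

[11] M. Lou, G. Bresler, A. Pananjady, Computationally efficient reductions between some statistical models, arXiv:2402.07717.

[12] E. Mariucci, Asymptotic equivalence for inhomogeneous jump diffusion processes and white noise, arXiv:1405.0480.

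[13] D. L. McLeish, Dependent central limit theorems and invariance principles, *Ann. Probab.* 2 (1974).

[14] J. A. Mingo, R. Speicher, Sharp bounds for sums associated to graphs of matrices, *J. Funct. Anal.* 262 (2012).

[15] I. Nourdin, G. Peccati, *Normal Approximations with Malliavin Calculus*, Cambridge University Press, 2012.

[16] E. Pchelintsev, S. Pergamenshchikov, M. Povzun, Improved estimation via model selection method for semimartingale regressions based on discrete data, arXiv:1909.07232.

[17] S. Portnoy, On the central limit theorem in $\mathbb R^p$ when $p\to\infty$, *Probab. Theory Related Fields* 73 (1986).

[18] M. Reiß, Asymptotic equivalence for nonparametric regression with multivariate and random design, *Ann. Statist.* 36 (2008).

[19] J. A. Tropp, Freedman's inequality for matrix martingales, *Electron. Commun. Probab.* 16 (2011).

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
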